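# THE LEAST FEASIBLE SIDELOBE LEVEL OF A CHIRP PULSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The lowest peak sidelobe level to which any receiving filter can compress a constant-envelope chirp is determined asymptotically for large time-bandwidth product $N$. The frequency law is fixed and smooth, with nonvanishing slope. The filter is centered on the pulse and is $L\ge1$ times as long. The permitted central lobe is short compared with the pulse, but long compared with $\log N$ resolution cells. Under these assumptions the level is asymptotic to an explicit constant times $N^{-(\lceil L\rceil+1)/2}$, whatever loss in signal-to-noise ratio is accepted. For linear FM and $L=1$ it is $2/(3\pi N)$. The limiting form of the optimal detection filter, and its loss, are also found at the critical sidelobe levels above this floor.

## 1. INTRODUCTION

Fortmann and Athans [1] maximize the output signal-to-noise ratio of a filter, as long as the transmitted pulse, while holding every sidelobe below a fraction $\varepsilon$ of the output at zero delay. Their theory assumes that this constraint can be met, and they anticipate that it cannot when $\varepsilon$ is too small. Their motivating radar signal is the chirp. The question considered here is how small $\varepsilon$ may be for a chirp, and how the answer depends on the length of the filter.

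It has long been known that the abrupt ends of a chirp put Fresnel ripples on its spectrum, and that these produce paired echoes which ordinary weighting does not remove [2, 3]. A commonly quoted figure places the echoes about $20\log_{10}N+3$ dB below the peak (see [3, 4]). They can be reduced by dividing the ripple out of the spectrum, as in the reciprocal ripple method [5], which lengthens the filter. These results describe particular designs. Optimal filters for given signals have been computed numerically [6, 7, 8]. General lower bounds for mismatched filters [9, 10] concern sets of sequences and make no use of the waveform. The optimum over all filters for a chirp does not appear to have been determined.

It is found here, asymptotically in $N$, for a fixed smooth frequency law and a central lobe of the size described in the abstract. For linear FM and $L=1$ the floor lies $20\log_{10}N+13.5$ dB below the peak, and it can be approached with a loss of only $0.16$ dB. For any other admissible frequency law the figure $13.5$ is replaced by a number between $9.9$ and $16.0$. Each time $L$ passes an integer, the floor falls by a further factor of order $N^{1/2}$.

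The filters which approach the floor are truncated reciprocal ripple expansions, so their underlying idea is that of [5]. The main task is to show that nothing does better, including filters with enormous gain outside the band. This is done, in the spirit of the duality in [1], by expressing the central lobe in terms of the sidelobes.

The problem is formulated in Section 2, and Section 3 collects facts about the spectrum of a chirp. The lower bound is proved in Section 4. Matching filters are constructed in Section 5, which contains the main result, Theorem 5.2. Section 6 treats the detection problem of [1].

## 2. Receiver model and formulation of the feasibility problem

The pulse length is taken as the unit of time. The signal is the complex envelope

$$s(x)=e^{i\lambda\varphi(x)},\quad 0\le x\le1,\qquad s(x)=0\ \text{ otherwise},\tag{2-1}$$

and its time-bandwidth product is $N=\lambda[\varphi'(1)-\varphi'(0)]/2\pi$. Linear FM corresponds to $\varphi(x)=x^2/2$. Unlike the signals in [1], $s$ is complex and jumps at its ends.

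Fix $L\ge1$ and put

$$D=(L+1)/2,\qquad I=[1-D,\,D],\qquad m=\lceil L\rceil .\tag{2-2}$$

A filter is any $u\in L^2(I)$, so that $L=1$ is the case treated in [1]. Its output

$$\psi(t)=\int s(x+t)\,\overline{u(x)}\,dx\tag{2-3}$$

is continuous and vanishes outside $[-D,D]$. The sidelobe constraint is

$$\sigma\triangleq\max_{|t|\ge\delta}|\psi(t)|\le\varepsilon|\psi(0)|.\tag{2-4}$$

The quantities to be determined are

$$\varepsilon_{\min}=\inf_{\psi(0)\ne0}\frac{\sigma}{|\psi(0)|},\qquad \Gamma(\varepsilon)=\sup\Big\{\frac{|\psi(0)|^2}{\|u\|^2}:\ u\neq0\text{ satisfies (2-4)}\Big\}.\tag{2-5}$$

Thus $\Gamma$ is the best signal-to-noise ratio relative to that of the matched filter. The following is assumed throughout.

**Assumption 2.1:** The function $\varphi\in C^\infty[0,1]$ is fixed, and $\varphi''>0$ on $[0,1]$. As $\lambda\to\infty$, the half-width $\delta=\delta(\lambda)$ satisfies $\delta\to0$ and $\lambda\delta/\log\lambda\to\infty$.

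Decreasing sweeps are covered by complex conjugation. The reflection $x\to1-x$, $t\to-t$ preserves the problem, and exchanges the signs $+$ and $-$ in what follows.

For $0<x<1$ and integers $j\ge1$, define

$$d_+=1-x,\quad d_-=x,\quad \Delta_+=\varphi'(1)-\varphi'(x),\quad\Delta_-=\varphi'(x)-\varphi'(0),$$

$$h_j^\pm=\sqrt j\,\big(2\pi/\varphi''(x)\big)^{(j-1)/2}\Delta_\pm^{\,j},\tag{2-6}$$

$$H_j^\pm=\begin{cases}0,& D\le j\,d_\pm\\ h_j^\pm,& j\,d_\pm<D\le(j+1)d_\pm\\ \infty,&(j+1)d_\pm<D\end{cases}\qquad H_j=\min(H_j^+,H_j^-).\tag{2-7}$$

These have a simple interpretation. At the frequency transmitted at time $x$, the two ends of the pulse produce echoes at delays $\pm d_\pm$. Cancelling an echo produces a weaker one further out. The $j$th echo cannot be cancelled once $(j+1)d_\pm>D$, and $H_j$ measures the weight which that frequency can then carry.

The function $H_j$ is positive exactly on

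$$J_j=\{x\in(0,1):j\max(x,1-x)<D\},$$

and infinite exactly on $J_{j+1}$. The interval $J_j$ is empty for $j>m$, and otherwise has length $\min\{1,(L+1)/j-1\}$. Hence

$$K\triangleq\int_0^1H_m(x)\,dx\tag{2-8}$$

is positive and finite.

## 3. Spectrum of a chirp

The Fourier transform is $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. The inverse transform $\check P$ of a multiplier $P(\omega)$ will be called its *kernel*. With $S=\hat s$ and $V(\omega)=\int\overline{u(x)}e^{i\omega x}dx$, one has $\hat\psi=SV$. Constants $C$ are independent of $\lambda$ and $u$, and $\asymp$ denotes inequality in both directions up to such constants. The parameter $\lambda$ is always taken large.

Extend $\varphi$ smoothly to the line with $\varphi''>0$, and fix $\kappa\in C_c^\infty$ equal to $1$ on $[-1,2]$. For $r=0,1$ put $\omega_r=\lambda\varphi'(r)$, $\mu_r=\sqrt\lambda+|\omega-\omega_r|$, and

$$a_r^\pm(\omega)=\int_0^{\pm\infty}\kappa(r+y)\,e^{i\lambda[\varphi(r+y)-\varphi(r)]-i\omega y}\,dy .$$

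For either sign,

$$S=s(0)\,a_0^\pm-s(1)e^{-i\omega}a_1^\pm.\tag{3-1}$$

**Lemma 3.1:**

(a) On the half-line $\pm(\omega-\omega_r)\le2\sqrt\lambda$, one has $|a_r^\pm|\asymp\mu_r^{-1}$ and $|\partial_\omega^la_r^\pm|\le C_l\mu_r^{-1-l}$. Where in addition $\mu_r\ge4\sqrt\lambda$,

$$a_r^\pm=\frac{i}{\omega_r-\omega}\big(1+O(\lambda/\mu_r^2)\big).\tag{3-2}$$

(b) For each fixed $R$, $|a_0^+|\asymp\lambda^{-1/2}$ on $[\omega_0-R\sqrt\lambda,\omega_1]$, and $|a_1^-|\asymp\lambda^{-1/2}$ on $[\omega_0,\omega_1+R\sqrt\lambda]$.

(c) $|S(\omega)|\ge C^{-1}(\lambda+|\omega|)^{-2}$ for all real $\omega$.

**Proof:** By reflection it suffices to treat the sign $+$, and in (c) the range $\omega\le\lambda\varphi'(\frac12)$.

Let $\Phi(y)$ be the phase in $a_r^+$. On the half-line in (a), $\Phi'\ge(\mu_r+\lambda y)/C$ for $y\ge C/\mu_r$, and the higher derivatives of $\Phi$ are $O(\lambda)$. Differentiating $l$ times in $\omega$ inserts a factor $(-iy)^l$. Split the integral smoothly into a piece with $y=O(1/\mu_r)$ and pieces with $y\asymp2^n/\mu_r$. The first is $O(\mu_r^{-1-l})$. By repeated integration by parts, the others are $O(2^{-n}\mu_r^{-1-l})$. This gives the upper bounds in (a).

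If $\mu_r\ge4\sqrt\lambda$, the bound on $\Phi'$ holds for all $y\ge0$. Two integrations by parts then give $i/\Phi'(0)$ with error $O(\lambda/\mu_r^3)$. The terms containing derivatives of $\kappa$ vanish near $y=0$ and are smaller than any power of $(\lambda+\mu_r)^{-1}$. This proves (3-2).

Now let $\omega=\lambda\varphi'(x)$ with $-\frac12\le x\le\frac32$. Introduce the increasing variable $z=z(y)$ defined by $z^2/2=\varphi(y)-\varphi(x)-(y-x)\varphi'(x)$. Then

$$|a_r^+|=\Big|\int_{z(r)}^\infty g(z)e^{i\lambda z^2/2}dz\Big|,$$

where $g$ is smooth and compactly supported, and $g(0)=\varphi''(x)^{-1/2}$. Write $g=g(0)+zg_1$ and integrate the second term by parts. The result, uniformly in $x$, is

$$|a_r^+|=(\lambda\varphi''(x))^{-1/2}\big|F(\sqrt\lambda\,z(r))\big|+O(\lambda^{-1}),\qquad F(y)=\int_y^\infty e^{iv^2/2}dv.\tag{3-3}$$

For $y\ge0$,

$$e^{-iy^2/2}F(y)=\int_0^\infty e^{ip}(2p+y^2)^{-1/2}dp .$$

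The weight is decreasing and convex, so the imaginary part is positive and the real part is nonnegative. The first fact shows that $F(y)\ne0$. The second shows that $|F|$ is nonincreasing on $[0,\infty)$, because $(|F|^2)'=-2\,\mathrm{Re}(e^{-iy^2/2}F)$. Hence $|F(-y)|=|2F(0)-F(y)|\ge|F(0)|$.

Thus $|F|\asymp1$ on every half-line $(-\infty,R]$. With (3-3) this proves (b), and the lower bound in (a) for $\mu_r\le R\sqrt\lambda$. For larger $\mu_r$ that bound follows from (3-2).

Finally, let $p=\omega_0-\omega\ge R\sqrt\lambda$ and $\Lambda=\omega_1-\omega_0\asymp\lambda$. If $R$ is large, (3-1) and (3-2) give

$$|S|\ge\frac1p-\frac1{p+\Lambda}-\frac{C\lambda}{p^3}\ge\frac{\Lambda}{2p(p+\Lambda)}.$$

On $[\omega_0-R\sqrt\lambda,\lambda\varphi'(\frac12)]$, parts (a) and (b) give $|S|\ge C^{-1}\lambda^{-1/2}-C\lambda^{-1}$. This proves (c). Q.E.D.

A family of functions of $t$ will be called *negligible* on a set if it and each of its derivatives are $O(\lambda^{-n}(1+|t|)^{-n})$ there, for every $n$. A multiplier is *located* in a compact set if its kernel is negligible outside every fixed neighborhood of that set. If $P$ is located in $Z_1$, and $k$ has support in a fixed compact set $Z_2$ and polynomially bounded $L^1$ norm, then $P\hat k$ is located in $Z_1+Z_2$.

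Part (c) allows negligible terms to be discarded without any assumption on $\|u\|$.

**Lemma 3.2:** If $f$ is negligible within distance $\frac12\lambda^{-3/4}$ of $I$, then $\int_If\bar u=O(\lambda^{-n})\|\psi\|_\infty$ for every $n$.

**Proof:** Multiply $f$ by a cutoff which equals $1$ on $I$, is supported in the stated neighborhood, and has polynomially bounded derivatives. Call the product $f_1$. Lemma 3.1(c) gives $|V|\le C(\lambda+|\omega|)^2\|\psi\|_\infty$, so that

$$\Big|\int f_1\bar u\Big|=\frac1{2\pi}\Big|\int\hat f_1V\Big|\le C\lambda^2\big(\|f_1\|_1+\|f_1^{(4)}\|_1\big)\|\psi\|_\infty .$$

Q.E.D.

### Echoes

Within the band $[\omega_0,\omega_1]$, frequencies will be labelled by $\omega=\lambda\xi$, $\xi=\varphi'(x)$, and a function of $x$ will be regarded as a multiplier. Define

$$G=\int\kappa(y)e^{i\lambda\varphi(y)-i\omega y}dy,\qquad E_+=s(1)e^{-i\omega}a_1^+,\qquad E_-=-s(0)a_0^-,$$

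$$\beta_\pm=E_\pm/G,\qquad A_\pm=G-E_\mp,\qquad\rho_\pm=A_\pm/E_\pm=(1-\beta_\mp)/\beta_\pm .$$

Then

$$S=G(1-\beta_+-\beta_-)=E_\pm(\rho_\pm-1).\tag{3-4}$$

Since $A_+=s(0)a_0^+$ and $|A_-|=|a_1^-|$, Lemma 3.1 shows that

$$|\rho_\pm|\asymp\sqrt\lambda\quad\text{on any part of the band where }d_\pm\text{ is bounded away from }0.\tag{3-5}$$

Let $X$ be a fixed compact subset of $(0,1)$. A *packet* on $X$ is a function $\lambda^pf\,e^{i\lambda\theta(\xi)}$, where $\theta$ is fixed, real and smooth, and $f$ is bounded in $C^\infty$ uniformly in $\lambda$. Its *delay* is $\tau(x)=-d\theta/d\xi$. Delays add under multiplication.

The method of stationary phase with parameters [11, Section 7.7] and Lemma 3.1(a) show that $G$ and $\beta_\pm$, and their reciprocals, are packets. The delay of $G$ is $x$, that of $\beta_\pm$ is $\pm d_\pm$, and

$$|G|=\Big(\frac{2\pi}{\lambda\varphi''}\Big)^{1/2}(1+O(\lambda^{-1})),\qquad|\beta_\pm|=\Big(\frac{\varphi''}{2\pi\lambda}\Big)^{1/2}\frac{1+O(\lambda^{-1})}{\Delta_\pm}.\tag{3-6}$$

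**Lemma 3.3:** Let $P=\lambda^pfe^{i\lambda\theta}$ be a packet with $f$ supported in $X$.

(a) $P$ is located in $\tau(X)$.

(b) If $d\tau/dx$ is a nonzero constant $q$, then, uniformly for $x$ in a neighborhood of $X$,

$$|\check P(\tau(x))|=\lambda^{p+1/2}\Big[\Big(\frac{\varphi''(x)}{2\pi|q|}\Big)^{1/2}|f(x)|+O(\lambda^{-1})\Big].$$

(c) If $\tau$ is constant, then $|\partial^l\check P(t)|\le C_{l,n}\lambda^{p+1+l}(1+\lambda|t-\tau|)^{-n}$ for all $l,n$.

**Proof:** The kernel is $(2\pi)^{-1}\lambda^{p+1}\int fe^{i\lambda(\theta+\xi t)}d\xi$. The phase has derivative $t-\tau$, so (a) and (c) follow by integration by parts. In (b) the second derivative is $-q/\varphi''$, and the formula is the leading term of stationary phase [11, Section 7.7]. Q.E.D.

## 4. Lower bound for arbitrary filters

Fix a filter $u$ and a time $|t_0|\le\delta$. All estimates in this section are uniform in both. Write

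$$\langle P\rangle=\frac1{2\pi}\int P\,\hat\psi\,e^{i\omega t_0}d\omega=(\check P*\psi)(t_0),\qquad\|P\|_*=\int_{-D-1}^{D+1}|\check P|\le C\|P\|_2 .$$

Then $\psi(t_0)=\langle1\rangle$. The constant $1$ will be split into pieces, and each piece bounded in terms of $\sigma$.

**Lemma 4.1:** Fix a sign and an integer $j\ge1$, and write $\rho=\rho_\pm$, $A=A_\pm$. Let $P$ be supported where (3-5) holds, with $\|P\|_2=O(\sqrt\lambda)$. Suppose that

(i) the kernel of $PA\rho^j$ is negligible within distance $\frac12\lambda^{-3/4}$ of $t_0+I$;

(ii) the kernels of $P\rho,\dots,P\rho^j$ are negligible on $[-2\delta,2\delta]$.

Then

$$|\langle P\rangle|\le\sigma\Big(O(1)+\sum_{n=1}^j\|P\rho^n\|_*\Big)+o(1)\|\psi\|_\infty .\tag{4-1}$$

**Proof:** By (3-4),

$$A\rho^jV=\frac{\rho^{j+1}}{\rho-1}\,\hat\psi=\Big(1+\rho+\dots+\rho^j+\frac1{\rho-1}\Big)\hat\psi .\tag{4-2}$$

Multiply by $Pe^{i\omega t_0}/2\pi$ and integrate. The left side becomes $\int(PA\rho^j)^\vee(t_0+y)\overline{u(y)}\,dy$, which is $o(1)\|\psi\|_\infty$ by (i) and Lemma 3.2. By (ii),

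$$|\langle P\rho^n\rangle|\le\sigma\|P\rho^n\|_*+o(1)\|\psi\|_\infty,\qquad1\le n\le j.$$

Finally $\|P/(\rho-1)\|_2=O(1)$. The last term of (4-2) therefore contributes at most $C\|\psi\|_2\le C(\sigma+\sqrt\delta\,\|\psi\|_\infty)$. Q.E.D.

### Interior of the band

**Lemma 4.2:** Let $j\ge1$ and $0\le\chi\in C_c^\infty(0,1)$. Suppose that, for one sign, $(j+1)d_\pm>D$ on the support of $\chi$. Then

$$|\langle\chi\rangle|\le\lambda^{(j+1)/2}\sigma\Big(\int\chi h_j^\pm dx+o(1)\Big)+o(1)\|\psi\|_\infty .\tag{4-3}$$

**Proof:** Take the sign $+$. The multiplier $\chi A_+\rho_+^j=\chi G(1-\beta_-)^{j+1}\beta_+^{-j}$ is a sum of packets whose delays are at most

$$x-jd_+=1-(j+1)d_+<1-D.$$

It is therefore located to the left of $I$. Similarly $\chi\rho_+^n$ is a sum of packets $\chi\beta_-^a\beta_+^{-n}$, with delays $-ax-nd_+<0$. Since $\delta\to0$, Lemma 4.1 applies.

Every one of these last packets, except $\chi\beta_+^{-j}$, has $L^2$ norm $O(\lambda^{j/2})$. For $\chi\beta_+^{-j}$, Lemma 3.3(b) with $q=j$ and (3-6) show that the kernel has $L^1$ norm asymptotic to

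$$\int\Big(\frac{\lambda\varphi''}{2\pi j}\Big)^{1/2}\Big(\frac{2\pi\lambda}{\varphi''}\Big)^{j/2}\Delta_+^j\,\chi\;j\,dx=\lambda^{(j+1)/2}\int\chi h_j^+dx .$$

Q.E.D.

With $j=m$, Lemma 4.2 covers a neighborhood of every interior point, with one exception. When $L$ is an integer, $(m+1)d_\pm=D$ at $x=\frac12$ for both signs. Taking $j=m+1$ there would lose a factor $\sqrt\lambda$. The remedy is to divide this part of the band by cutting a kernel in time.

In the next two lemmas $\eta>0$ is small and fixed. The constant $C$ is independent of $\eta$, although the $o(1)$ terms may depend on it.

**Lemma 4.3:** Let $L=m$, and let $0\le\chi\le1$ be smooth and supported in $|x-\frac12|\le\eta$. Then

$$|\langle\chi\rangle|\le(C\sqrt\eta+o(1))\lambda^{(m+1)/2}\sigma+o(1)\|\psi\|_\infty.\tag{4-4}$$

**Proof:** Here $2D=m+1$. Let $Q=e^{i\lambda\theta}$ be the phase factor of the packet $\beta_+^{-(m+1)}$. Its delay is $-(m+1)d_+$. Let $k$ be the kernel of $\chi Q$. By Lemma 3.3, $|k|=O(\sqrt\lambda)$, and $k$ is negligible outside $|t+D|\le(m+2)\eta$.

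Put $b=\lambda^{-3/4}$, and cut this interval at the two points $t_0-D\pm b$. Let $k_+,k_0,k_-$ be the restrictions of $k$ to the left, middle and right pieces. Choose a smooth $0\le\tilde\chi\le1$, equal to $1$ on the support of $\chi$ and supported in $|x-\frac12|\le2\eta$. Define

$$P_\bullet=\tilde\chi\,Q^{-1}\hat k_\bullet,\qquad\bullet\in\{+,0,-\}.$$

Then $\chi-P_+-P_0-P_-$ has $L^2$ norm smaller than any power of $\lambda^{-1}$, and $\|P_\bullet\|_2\le C\sqrt{\eta\lambda}$. If $M$ is a monomial in $G,\beta_+^{\pm1},\beta_-^{\pm1}$, then $P_\bullet M$ is located within $C\eta$ of the delay of $M$ at $x=\frac12$. In particular, condition (ii) of Lemma 4.1 holds for either sign.

For $P_+$, use the sign $+$ and $j=m$. The monomials $G\beta_-^a\beta_+^{-m}$ of $A_+\rho_+^m$ have delay $1-D-a/2$ at $x=\frac12$. Only $a=0$ needs attention. The packet $\tilde\chi Q^{-1}G\beta_+^{-m}$ has constant delay

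$$(m+1)d_++x-md_+=1,$$

and $k_+(t-1)$ vanishes for $t>t_0+1-D-b$. Since $\lambda b=\lambda^{1/4}$, condition (i) follows from Lemma 3.3(c).

For $P_-$, use the sign $-$ and $j=m$. The monomials $G\beta_+^a\beta_-^{-m}$ have delay $D+a/2$ at $x=\frac12$. For $a=0$, the packet $\tilde\chi Q^{-1}G\beta_-^{-m}$ has constant delay

$$(m+1)d_++x+mx=2D,$$

and $k_-(t-2D)$ vanishes for $t<t_0+D+b$. Again (i) holds. In both cases the sum in (4-1) is at most $C\lambda^{m/2}\sqrt{\eta\lambda}$.

For $P_0$, use the sign $+$ and $j=m+1$. The monomials of $A_+\rho_+^{m+1}$ have delay at most $\frac12-D$ at $x=\frac12$, so (i) holds. The packet $\tilde\chi Q^{-1}\beta_+^{-(m+1)}$ has constant delay $0$. Hence

$$\|P_0\beta_+^{-(m+1)}\|_*=O(\lambda^{(m+1)/2})\,\|k_0\|_1=O(\lambda^{(m+1)/2-1/4}).$$

All other monomials in $\rho_+,\dots,\rho_+^{m+1}$ have modulus at most $C\lambda^{m/2}$, and contribute at most $C\lambda^{m/2}\sqrt{\eta\lambda}$. Adding the three estimates gives (4-4). Q.E.D.

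### Edges and exterior of the band

**Lemma 4.4:** Let $0\le\chi\le1$ be supported in $\omega_0\le\omega\le\lambda\varphi'(\eta)$, with $\partial_\omega^l\chi=O(\lambda^{-l/2})$ for all $l$. Then (4-4) holds, for any $L\ge1$. The same is true at the upper edge of the band.

**Proof:** Let $s_\eta$ be $s$ multiplied by a smooth cutoff which equals $1$ on $[0,3\eta/2]$ and vanishes beyond $2\eta$. On the support of $\chi$, the integral $A_+-\hat s_\eta$ has no stationary point and no boundary term. It and its derivatives are therefore smaller than any power of $\lambda^{-1}$.

By Lemma 3.1(a), $\chi E_+^{-n}$ is $e^{in\omega}$ times a function whose $l$th derivative is $O(\lambda^{n-l/2})$. Thus it is located at $-n$. Consequently $\chi\rho_+^n$ is located in $[-n,-n+2n\eta]$, and $\chi A_+\rho_+^m$ in $[-m,-m+2(m+1)\eta]$.

Since $D\le m$, Lemma 4.1 applies with $j=m$ when $2(m+1)\eta<1$. By (3-5), $\|\chi\rho_+^n\|_2\le C\lambda^{n/2}\sqrt{\eta\lambda}$. The upper edge follows by reflection. Q.E.D.

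**Lemma 4.5:** Let $\chi$ equal $1$ outside $[\omega_0+\sqrt\lambda,\omega_1-\sqrt\lambda]$ and $0$ on $[\omega_0+2\sqrt\lambda,\omega_1-2\sqrt\lambda]$, with $\partial_\omega^l\chi=O(\lambda^{-l/2})$ for all $l$. Then

$$|\langle\chi\rangle|\le C\lambda^{m/2+1/8}\sigma+o(1)\|\psi\|_\infty.\tag{4-5}$$

**Proof:** Let $a_r$ denote $a_r^+$ on the lower half-line of the support of $\chi$, and $a_r^-$ on the upper one. Put

$$q=a_0/a_1,\qquad\zeta=s(0)s(1)^{-1}e^{i\omega}q,\qquad\mu=\min(\mu_0,\mu_1).$$

By (3-1), $S=s(1)e^{-i\omega}a_1(\zeta-1)$. Hence

$$\hat\psi\sum_{n=-m}^m\zeta^n=s(1)e^{-i\omega}a_1\big(\zeta^{m+1}-\zeta^{-m}\big)V.\tag{4-6}$$

By Lemma 3.1(a), the $l$th derivatives of $\chi q^n$ and $\chi a_1q^n$ are $O(\lambda^{|n|/2}\mu^{-l})$ for every integer $n$. Since $\mu\ge\sqrt\lambda$, integration by parts shows that both multipliers are located at $0$.

Multiply (4-6) by $\chi e^{i\omega t_0}/2\pi$ and integrate. The two multipliers of $V$ are located at $-m$ and $m+1$, while $I\subseteq[1-m,m]$. By Lemma 3.2 the right side is $o(1)\|\psi\|_\infty$.

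For $n\ne0$, put $f=\chi q^n-1$. By (3-2), $f=O(\lambda/|\omega|)$ for $|\omega|\ge C\lambda$. Hence $\|f\|_2\le C\lambda^{|n|/2+1/2}$ and $\|f'\|_2\le C\lambda^{|n|/2-1/4}$. The Carlson–Beurling inequality

$$\|\check f\|_1\le C(\|f\|_2\|f'\|_2)^{1/2}$$

shows that the kernel of $\chi q^n$ is a measure of total variation $O(\lambda^{|n|/2+1/8})$. Since $\chi\zeta^n$ is located at $-n\ne0$,

$$|\langle\chi\zeta^n\rangle|\le C\lambda^{|n|/2+1/8}\sigma+o(1)\|\psi\|_\infty .$$

The remaining term on the left of (4-6) is $\langle\chi\rangle$. Q.E.D.

The pieces may now be assembled. The resulting bound applies to the true peak of the output, wherever it occurs.

**Theorem 4.6:** Under Assumption 2.1, uniformly over all $u\in L^2(I)$,

$$\|\psi\|_\infty\le(K+o(1))\,\lambda^{(m+1)/2}\,\sigma.\tag{4-7}$$

**Proof:** Let $Z$ be the finite set of points of $(0,1)$ at which $md_\pm=D$, $(m+1)d_\pm=D$, or $\Delta_+=\Delta_-$. For small $\eta$, choose a nonnegative partition of unity on the frequency axis consisting of:

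- one function as in Lemma 4.5;
- two edge functions as in Lemma 4.4;
- one smooth function of $x$ supported within $\eta$ of each point of $Z$;
- one smooth function of $x$ compactly supported in each component of $(0,1)\setminus Z$.

The functions of the second and third kinds satisfy (4-4). For the third kind this follows from Lemma 4.2 with $j=m$, or from Lemma 4.3 at the exceptional point.

On each component of $(0,1)\setminus Z$ there are two possibilities. The first is that $md_\pm>D$ for some sign. Then $m\ge2$, and Lemma 4.2 with $j=m-1$ gives a coefficient of $\sigma$ which is only $O(\lambda^{m/2})$. Otherwise $H_m=h_m^\pm$ for a fixed sign with $(m+1)d_\pm>D$, and Lemma 4.2 applies with $j=m$.

Summation gives

$$|\psi(t_0)|\le(K+C\sqrt\eta+o(1))\lambda^{(m+1)/2}\sigma+o(1)\|\psi\|_\infty$$

for $|t_0|\le\delta$. For $|t_0|\ge\delta$ this inequality is trivial. Take the supremum over $t_0$ and absorb the last term. Since $\eta$ is arbitrary, (4-7) follows. Q.E.D.

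## 5. Construction of filters which approach the bound

A frequency weighting $w$ will be combined with as much of the series for $1/S$ as fits into $I$.

**Lemma 5.1:** Let $1\le j\le m$. Let $0\le w\in C_c^\infty(J_j)$ vanish near the points where $(j+1)d_\pm=D$. Then there are filters for which

$$\psi(0)\to\int w,\qquad\|u\|^2\to\int w^2,\qquad\sigma\le\lambda^{-(j+1)/2}\Big(\sup_{J_j}\frac w{H_j}+o(1)\Big).\tag{5-1}$$

**Proof:** Put $f(\xi)=2\pi w(x)/\varphi''(x)$ and $n=\lceil(j+1)\log\lambda\rceil$. Let $f_\lambda$ be the result of convolving $f$, $n$ times, with the uniform probability density on $|\xi|\le e/(\lambda\delta)$. This is the usual device for producing cutoffs with small transforms [11, Section 1.3].

By Assumption 2.1, $n/(\lambda\delta)\to0$. Thus $f_\lambda$ is bounded in $C^\infty$, tends uniformly to $f$, and is eventually supported in any given neighborhood of the support of $f$. The multiplier $M=\lambda^{-1}f_\lambda(\omega/\lambda)$ has kernel

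$$\check M(t)=\check f(\lambda t)\Big(\frac{\sin(et/\delta)}{et/\delta}\Big)^n .$$

Hence $\check M(0)=\int w$, and $\check M(t)=O(\lambda^{-j-1})$ for $|t|\ge\delta$.

Let $\iota_\pm(x)$ equal $1$ where $(j+1)d_\pm>D$, and $0$ elsewhere. These functions are locally constant near the support of $w$. Define

$$V_0=\frac MG\Big[\sum_{l=0}^j(\beta_++\beta_-)^l-\iota_+\beta_+^j-\iota_-\beta_-^j\Big],\qquad\overline{u(y)}=\check V_0(-y),\quad y\in I.\tag{5-2}$$

The term $MG^{-1}\beta_-^a\beta_+^b$ is concentrated at $y=(a+1)x-b(1-x)$. Every term which survives in (5-2) satisfies $(a+1)d_-<D$ and $(b+1)d_+<D$. For an exponent below $j$ this holds because $x\in J_j$, and for an exponent equal to $j$ it holds by the choice of $\iota_\pm$. Therefore

$$y\le(a+1)d_-<D,\qquad1-y\le(b+1)d_+<D,$$

so $y$ is interior to $I$. By Lemma 3.3(a), the restriction to $I$ in (5-2) changes $u$ in $L^2$, and hence $\psi$ uniformly, by less than any power of $\lambda^{-1}$. Plancherel's theorem and (3-6) give $\|u\|^2\to\int w^2$.

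By (3-4),

$$SV_0=M\big[1-\iota_+\beta_+^j-\iota_-\beta_-^j+\Pi\big],\tag{5-3}$$

where $\Pi$ is homogeneous of degree $j+1$ in $\beta_+,\beta_-$, with locally constant coefficients. Each of its monomials has $d\tau/dx=-(j+1)$. By Lemma 3.3, the kernel of $M\Pi$ is $O(\lambda^{-(j+2)/2})$.

The terms $\iota_\pm M\beta_\pm^j$ are located on opposite sides of the origin. By Lemma 3.3(b) and (3-6), their kernels at $t=\pm jd_\pm(x)$ have modulus

$$\lambda^{-(j+1)/2}\big(\iota_\pm w/h_j^\pm+o(1)\big).$$

This proves (5-1). Q.E.D.

**Theorem 5.2:** (Least feasible level) Under Assumption 2.1, for every fixed $L\ge1$,

$$\lim_{\lambda\to\infty}\lambda^{(m+1)/2}\,\varepsilon_{\min}=\Big(\int_0^1H_m(x)\,dx\Big)^{-1},\qquad m=\lceil L\rceil.\tag{5-4}$$

**Proof:** Theorem 4.6 gives the lower bound. For the upper bound, apply Lemma 5.1 with $j=m$ and $w\le H_m$. Since $H_m$ is bounded and piecewise continuous, $\int w$ can be made arbitrarily close to $K$. Q.E.D.

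**Corollary 5.3:** Under Assumption 2.1, for $L=1$,

$$\varepsilon_{\min}\sim\frac1{(1+\vartheta)\pi N},\qquad\vartheta=\frac{2\int_0^1\min(x,1-x)\varphi''\,dx}{\int_0^1\varphi''\,dx}\in(0,1).\tag{5-5}$$

For linear FM and any integer $L=m$,

$$\frac1{\varepsilon_{\min}}\sim\frac{\pi^m\sqrt m}{m+1}\Big[\Big(1+\frac1m\Big)^{m+1}-1\Big]N^{(m+1)/2}.\tag{5-6}$$

**Proof:** When $L=m$, $H_m$ equals $h_m^+$ on the left half of $J_m$ and $h_m^-$ on the right half. For $m=1$, interchanging integrals gives

$$K=\int_0^1\big(\tfrac12+\min(x,1-x)\big)\varphi''\,dx,$$

and $\lambda\int\varphi''=2\pi N$. For linear FM, $\lambda=2\pi N$ and

$$K=2\sqrt m\,(2\pi)^{(m-1)/2}\int_{1/2}^{(m+1)/(2m)}y^m\,dy .$$

Q.E.D.

The first three cases of (5-6) are as follows.

| Filter length $L$ | Asymptotic value of $1/\varepsilon_{\min}$ | In decibels |
|---|---|---|
| 1 | $(3\pi/2)\,N$ | $20\log_{10}N+13.5$ |
| 2 | $11.05\,N^{3/2}$ | $30\log_{10}N+20.9$ |
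| 3 | $29.0\,N^{2}$ | $40\log_{10}N+29.3$ |

## 6. Detection filter optimization problem

The same estimates determine the cost in signal-to-noise ratio of approaching the floor. Let $1\le j\le m$, and let $c>0$ satisfy $c\int H_j>1$. This is automatic for $j<m$, since the integral is then infinite. Define

$$w_c=\min(\nu,\,cH_j),\tag{6-1}$$

where the constant $\nu$ is chosen so that $\int_0^1w_c=1$.

The function $w_c$ is the unique minimizer of $\|w\|$ subject to $0\le w\le cH_j$ and $\int w=1$. Indeed, every such $w$ satisfies

$$\int w_c(w-w_c)=\int(w_c-\nu)(w-w_c)\ge0.$$

**Theorem 6.1:** Under Assumption 2.1, let $j$ and $c$ be as above and $\varepsilon=c\lambda^{-(j+1)/2}$. Then (2-4) can be met with $\psi(0)\ne0$ for all large $\lambda$, and

$$\Gamma(\varepsilon)\to\|w_c\|^{-2}.\tag{6-2}$$

Moreover, if filters of unit norm satisfy (2-4) and $\psi(0)\to\|w_c\|^{-1}$, then

$$\big\|u-s\,w_c/\|w_c\|\,\big\|\to0 .\tag{6-3}$$

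**Proof:** Choose $c'<c$ with $c'\int H_j>1$. The function $(1-\alpha)w_c+\alpha w_{c'}$, for small $\alpha>0$, has integral $1$, is close to $w_c$, and lies below $c''H_j$ for some $c''<c$. Approximate it from below in $L^2$ by a function to which Lemma 5.1 applies. The resulting filters satisfy (2-4) for large $\lambda$, and show that $\liminf\Gamma\ge\|w_c\|^{-2}$.

Conversely, take filters of unit norm which satisfy (2-4), along a sequence on which $\psi(0)\to\gamma>0$. Then $\|\psi\|_\infty\le1$. After passing to a subsequence, $s\bar u$ converges weakly in $L^2[0,1]$ to some $v$, with $\|v\|\le1$ and $\int v=\gamma$.

Let $\chi\in C_c^\infty(0,1)$, and let $k$ be its inverse transform as a function of $\xi$. With $t_0=0$,

$$\langle\chi\rangle=\int_I\overline{u(x)}\int k(y)\,s(x-y/\lambda)\,dy\,dx .$$

For $0<x<1$, $\overline{s(x)}s(x-y/\lambda)\to e^{-iy\varphi'(x)}$. For $x\notin[0,1]$, $s(x-y/\lambda)\to0$. By dominated convergence, the inner integral differs from $\chi s$ by $o(1)$ in $L^2(I)$. Hence $\langle\chi\rangle\to\int\chi v$.

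Lemma 4.2 now gives $|v|\le c\gamma h_j^\pm$ almost everywhere on the set where $(j+1)d_\pm>D$. With $j-1$ in place of $j$, it gives $v=0$ on the set where $jd_\pm>D$; this set is empty if $j=1$. Thus $|v|\le c\gamma H_j$.

Put $\gamma'=\int|v|\ge\gamma$. Then $|v|/\gamma'$ competes with $w_c$, so that

$$\|w_c\|\le\|v\|/\gamma'\le1/\gamma .$$

This proves (6-2).

If $\gamma=\|w_c\|^{-1}$, equality holds throughout. Then $v=\gamma w_c$ and $\|v\|=1$. The convergence is therefore strong, and the energy of $u$ outside $[0,1]$ tends to zero. Since every subsequential limit is the same, (6-3) follows. Q.E.D.

Between the critical levels, the limiting loss does not depend on the frequency law.

**Corollary 6.2:** Under Assumption 2.1, if $\lambda\varepsilon\to\infty$ then $\Gamma(\varepsilon)\to1$. If $2\le j\le m$, $\lambda^{(j+1)/2}\varepsilon\to\infty$ and $\lambda^{j/2}\varepsilon\to0$, then

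$$\Gamma(\varepsilon)\to\min\{1,\ (L+1)/j-1\}.\tag{6-4}$$

**Proof:** The function $\Gamma$ is nondecreasing and at most $1$. As $c\to\infty$ in (6-1), $\|w_c\|^2\le\nu\to1/|J_j|$. This gives the first statement, and the lower bound in the second.

For the upper bound, use Theorem 6.1 with $j-1$ in place of $j$, and let $c\to0$. Since $H_{j-1}$ is bounded outside $J_j$, the integral of $w_c$ over $J_j$ is $1-O(c)$. The Schwarz inequality gives $\|w_c\|^2\ge(1-O(c))/|J_j|$. Q.E.D.

For linear FM and $L=1$, one has $H_1=\max(x,1-x)$ and $c=2\pi N\varepsilon$. If $c\ge2$, the limiting loss is zero. If $\frac43<c<2$, let $r\in(\frac12,1)$ solve $c\,[r-(r-\frac12)^2]=1$. Then (6-2) becomes

$$\Gamma\to\frac{[\,r-(r-\tfrac12)^2\,]^2}{2r^2-\tfrac43r^3-\tfrac1{12}} .\tag{6-5}$$

As $c$ decreases to $\frac43$, this falls only to $27/28$, a loss of $0.16$ dB. For fixed $c<\frac43$ and large $N$, no filter with $\psi(0)\ne0$ satisfies the constraint at any loss. In the limit, the entire trade-off thus takes place within $3.5$ dB of the floor.

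## 7. Conclusion

The threshold of feasibility in the sidelobe-constrained design problem has been found asymptotically for constant-envelope chirps satisfying Assumption 2.1, with a centered filter of any fixed relative length $L\ge1$. Its order of magnitude depends only on $\lceil L\rceil$, and its constant is an explicit integral of the frequency law. The optimal detection filter has been shown to approach the signal multiplied by the weighting (6-1).

The results are limits as $N\to\infty$, and no error bound for a particular $N$ is claimed. They do not cover central lobes of only a bounded number of resolution cells, tapered envelopes, or frequency laws whose shape changes with $N$.
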